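\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,dsfont}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{definition}{Definition}
\newcommand{\OMB}{\textup{OMB}}
\newcommand{\MAJ}{\textup{MAJ}}
\newcommand{\FIRST}{\textup{FIRST}}
\newcommand{\head}[1]{\smallskip\textbf{\underline{#1:}}}

\title{The Size--Resolution Trade-off for Nearest Neighbor\\ Representations of Linear Decision Lists}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\pagestyle{plain}

\begin{abstract}
A linear decision list of depth $m$ has a Nearest Neighbor (NN) representation with $O(m)$ anchors, but the known constructions of this size spend at least $m$ bits on a coordinate. We ask how many anchors it costs to save bits, and we find the exact exponent. For every fixed $0<\alpha\le 1$, a list with $m^{o(1)}$-bit weights can be represented in resolution $m^\alpha$ by $m^{E(\alpha)+o(1)}$ anchors, where $E(\alpha)$ is the sum of the positive terms of $1,1-\alpha,1-2\alpha,\dots$. The ODD-MAX-BIT of majorities needs this many. The lower bound also holds for lists with only polylogarithmically many inputs. Consequently, there are explicit $n$-input functions for which every representation of size within a given polynomial of the minimum has resolution $2^{n^{\Omega(1)}}$.
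\end{abstract}

\section{Introduction}
\label{sec:intro}

A Nearest Neighbor (NN) classifier stores labeled points, called \textit{anchors}, and answers a query with the label of the closest one. Its memory depends on how many anchors it stores and on how many bits it spends on each. For Boolean functions, the first resource was studied by Hajnal, Liu, and Tur\'an \cite{hlt}, and the second by Kilic, Sima, and Bruck \cite{capacity,neurons,circuits}. This work is about the rate at which one can be exchanged for the other.

\begin{definition}
An \textup{NN representation} of $f:\{0,1\}^n\to\{0,1\}$ is a finite set of anchors in $\mathbb{Q}^n$ with labels in $\{0,1\}$ such that, for every $X\in\{0,1\}^n$, all anchors at minimum Euclidean distance from $X$ have the label $f(X)$. Its \textup{size} is the number of anchors. It has \textup{resolution} at most $r$ if all numerators and denominators of its coordinates are less than $2^r$ in absolute value. We write $NN(f)$ for the minimum size, and $NN_r(f)$ for the minimum size in resolution at most $r$.
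\end{definition}

This is the resolution of \cite{circuits} up to an additive constant. Logarithms are in base $2$.

For one neuron, precision is a mild issue. A linear threshold function $\mathds{1}\{w^TX\ge b\}$ can always be written with integer weights of $O(n\log n)$ bits \cite{muroga,hastad}, and so it has a two-anchor representation of resolution $O(n\log n)$ \cite{capacity}. In a threshold circuit each gate can be rewritten separately, so the precision of a gate depends only on its fan-in. Anchors cannot be treated separately, since each of them competes with all the others. The difference is already visible in the following circuits.

\begin{definition}
A \textup{linear decision list (LDL)} of depth $m$ consists of gates $\mathds{1}\{w_j^TX\ge b_j\}$, $j=1,\dots,m$, with integer coefficients, and of bits $z_1,\dots,z_{m+1}$. It outputs $z_j$ for the first gate $j$ that fires, and $z_{m+1}$ if none does. Throughout, $K\ge2$ is an integer that bounds the number of inputs and every $\|w_j\|_1+|b_j|$.
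\end{definition}

Our main example is $\OMB_m\circ\MAJ_n$. It has $m$ majority gates on disjoint sets of $n$ inputs, and it outputs $1$ exactly when some gate fires and the first such gate has an odd index (ODD-MAX-BIT).

In \cite{circuits}, an LDL satisfying certain regularity conditions is represented by $m+1$ anchors. Each gate dominates the later ones by living on a larger length scale, and the resolution is $O(m\log K)$. It is remarked there that with $(m+1)2^m$ anchors the dependence on $m$ could be made logarithmic. What happens between these two extremes? Does the precision really have to grow with the number of gates, even if we pay with many more anchors, and even if $m$ is far larger than the number of inputs?

Earlier work does not address this. DiCicco, Podolskii, and Reichman \cite{dpr} showed that NN representations are equivalent, up to substitution of variables, to the min-plus threshold functions of Hansen and Podolskii \cite{hp}. The latter simulate LDLs, again with weights exponential in $m$. Conversely, min-plus threshold functions of polynomial size and weight are computed by LDLs of polynomial depth and weight \cite{dpr}. Extra anchors are used in \cite{neurons} to lower the resolution of three specific threshold functions. More recently, Redina \cite{redina} bounded the cost in size and resolution of changing a function at a few inputs, and Anthony \cite{anthony} improved the counting bounds on the size. We are not aware of a published lower bound on the resolution that is superpolynomial in $n$, or of a sharp trade-off between size and resolution. The closest analogues are the degree--weight trade-offs for polynomial threshold representations of decision lists \cite{beigel,ks}.

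Our main contribution is to determine the trade-off. For $0<\alpha\le1$, let
\begin{equation}
E(\alpha)=\sum_{i\ge0}\max\{0,\,1-i\alpha\}.
\end{equation}
This function is piecewise linear, with $E(1/k)=(k+1)/2$ for $k=1,2,\dots$. We prove that every LDL $l$ of depth $m$ with $\log K=m^{o(1)}$ satisfies $NN_{m^\alpha}(l)\le m^{E(\alpha)+o(1)}$, and that
\begin{equation}
\label{eq:main}
NN_{m^\alpha}(\OMB_m\circ\MAJ_m)=m^{E(\alpha)+o(1)}.
\end{equation}
For instance, resolution $m^{1/2}$ costs about $m^{3/2}$ anchors and resolution $m^{1/3}$ costs about $m^2$.

The same lower bound holds for an explicit LDL with $0/1$ weights and only $(\log m)^{O(1)}$ inputs. Hence, no polynomial increase over the minimum size guarantees a resolution that is polynomial in the number of inputs. The results are summarized in Table \ref{tab:nn}.

\begin{table}[h!]
\caption{Size and Resolution for Linear Decision Lists of Depth $m$}
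\label{tab:nn}
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c||c|c||c|}
\hline
\textbf{Function} & \textbf{Size} & \textbf{Resolution} & \textbf{Source}\\
\hline\hline
regular LDL & $m+1$ & $O(m\log K)$ & \cite{circuits}\\ \hline
regular LDL & $(m+1)2^m$ & $O(\log m+\log K)$ & remark in \cite{circuits}\\ \hline\hline
any LDL & $2m+2$ & $O(m\log K)$ & Corollary \ref{cor:upper}\\ \hline
any LDL, $\log K=m^{o(1)}$ & $m^{E(\alpha)+o(1)}$ & $m^\alpha$ & Corollary \ref{cor:upper}\\ \hline
any LDL & $m^{O(\log m)}$ & $O(\log m\log K)$ & Corollary \ref{cor:upper}\\ \hline\hline
$\OMB_m\circ\MAJ_m$ & at least $m^{E(\alpha)-o(1)}$ & $m^\alpha$ & Corollary \ref{cor:sharp}\\ \hline
$\OMB_m\circ\MAJ_m$ & at least $m^{\Omega(\log\log m)}$ & $2^{\sqrt{\log m}}$ & Corollary \ref{cor:minplus}\\ \hline
\end{tabular}
\end{table}

Section \ref{sec:upper} gives the construction. Section \ref{sec:first} proves a lower bound for a problem on strings, and is the main part of the work. Section \ref{sec:lower} transfers this bound to LDLs.

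\section{Low Resolution NN Representations of LDLs}
\label{sec:upper}

We split the list into blocks, find the first block in which a gate fires, and continue inside that block. This is the usual evaluation of a decision list by a few nondeterministic queries (see, e.g., \cite{gkpw}). A whole block needs only one length scale. The price is that an anchor must remember which gate of the block it saw firing.

\begin{theorem}
\label{th:upper}
Let $l$ be an LDL of depth $m$, let $\rho\ge2$ be an integer, and let $h=\lceil\log_\rho(m+1)\rceil$. Then $l$ has an NN representation of size at most $2\prod_{i=0}^{h-1}\lceil (m+1)/\rho^i\rceil$ and resolution $O(\rho h\log K)$.
\end{theorem}
\begin{proof}
The \textit{norm} of an affine form is the sum of the absolute values of its coefficients, including the constant term.

\head{Step 1 (Affine forms)} Put $u_j(X)=2(w_j^TX-b_j)+1$, and add a gate $m+1$ that always fires, with $u_{m+1}=1$. Each $u_j$ has norm at most $3K$. It is at least $1$ if gate $j$ fires and at most $-1$ otherwise.

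For an interval $I$ of gates we build a family $\mathcal{F}(I)$ of labeled integer forms with the following property. If some gate of $I$ fires at $X$ and $j$ is the first one, then all forms of largest value at $X$ have label $z_j$. For $I=\{j\}$, take the zero form with label $z_j$. Otherwise, split $I$ into at most $\rho$ consecutive blocks $I_1,I_2,\dots$ of length at most $\lceil |I|/\rho\rceil$. Let the integer $Z\ge1$ bound the norms in all $\mathcal{F}(I_\beta)$. The family $\mathcal{F}(I)$ consists of the forms
\begin{equation}
3Z(4K)^{\rho-\beta}u_j+L,\qquad j\in I_\beta,\quad L\in\mathcal{F}(I_\beta),
\end{equation}
each labeled like $L$. The first summand is a multiple of $3Z$ and $|L(X)|\le Z$. So a largest form maximizes the first summand, and then maximizes $L$ over $\mathcal{F}(I_\beta)$. Let $I_{\beta^*}$ be the first block with a firing gate. The quantity $(4K)^{\rho-\beta}u_j$ is negative for $\beta<\beta^*$, is less than $(4K)^{\rho-\beta^*}$ for $\beta>\beta^*$, and is at least $(4K)^{\rho-\beta^*}$ for some $j\in I_{\beta^*}$. The property follows by induction.

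One level multiplies the norm bound by at most $(4K)^{\rho+1}$ and the number of forms by at most $|I|$. For the whole list we obtain at most $\prod_{i<h}\lceil(m+1)/\rho^i\rceil$ forms, of norm at most $(4K)^{(\rho+1)h}$.

\head{Step 2 (Anchors)} Consider any labeled integer forms of norm at most $Z$ such that the largest ones always have the correct label. They can be turned into anchors using an additional input \cite{dpr}. We let $x_n$ play that role and lose a factor of two. Write $X=(X',x_n)$ and $\epsilon=1/(8Z^2)$. For each form $L$ and each $e\in\{0,1\}$, write $L(X',e)=g^TX'+b$ and take the anchor
\begin{equation}
a=\big(\epsilon g,\ e+(2e-1)(1-\epsilon b)\big)
\end{equation}
with the label of $L$. If $x_n\ne e$, then $\|X-a\|_2^2-\|X'\|_2^2\ge4-4\epsilon Z>3$. If $x_n=e$, then
\begin{equation}
\|X-a\|_2^2-\|X'\|_2^2=1-2\epsilon L(X)+\epsilon^2(\|g\|_2^2+b^2)<2,
\end{equation}
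and the last summand lies in $[0,\epsilon/8]$. Thus every nearest anchor comes from a largest form. Coinciding anchors with opposite labels are never nearest and can be deleted. The resolution is $O(\log(2Z))$.
\end{proof}

\begin{corollary}
\label{cor:upper}
Every LDL $l$ of depth $m\ge2$ has a representation with at most $2m+2$ anchors and resolution $O(m\log K)$, and one with $m^{O(\log m)}$ anchors and resolution $O(\log m\log K)$. If $\log K=m^{o(1)}$ and $0<\alpha\le1$ is fixed, then $NN_{m^\alpha}(l)\le m^{E(\alpha)+o(1)}$.
\end{corollary}

These are the cases $\rho=m+1$, $\rho=2$, and $\rho=\lfloor m^\alpha/(\log m\log K)\rfloor$. The first is within a factor of two of the bound $NN(l)\le m+1$ conjectured in \cite{circuits}.

\section{NN Representations of the First Frequent Symbol}
\label{sec:first}

We now show that no representation can avoid the cost of remembering gates. It is convenient to work with strings. Fix positive integers $\theta$ and $R$.

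\begin{definition}
Let $\Sigma$ be a totally ordered alphabet. A string $x\in\Sigma^t$ is \textup{quiet} if every symbol occurs in it at most $\theta$ times. If $x$ is not quiet, consider the smallest symbol that occurs more than $\theta$ times. We put $\FIRST(x)=0$ if it occurs exactly $\theta+1$ times, and $\FIRST(x)=1$ otherwise.
\end{definition}

\begin{definition}
\label{def:system}
A \textup{score} is a function $L(x)=\sum_{p=1}^tL_p(x_p)$ on $\Sigma^t$, with arbitrary $L_p:\Sigma\to\mathbb{R}$, together with a label in $\{0,1\}$. An \textup{$(m,t,s)$-system} is a nonempty list of at most $s$ scores, where $|\Sigma|=m$, such that the following hold.
\begin{enumerate}
\item If $x$ is not quiet, all scores of largest value at $x$ have the label $\FIRST(x)$.
\item If $D$ is the difference of two scores, then $|D(x)-D(x')|\in\{0\}\cup[2^{-R},2^R]$ for all $x,x'\in\Sigma^t$.
\end{enumerate}
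The system is \textup{flat} if a single score is among the largest at every quiet string.
\end{definition}

Scores stand for anchors, and $R$ stands for the resolution. No label is prescribed on quiet strings. In Theorems \ref{th:flat} and \ref{th:descent} we assume
\begin{equation}
\label{eq:standing}
m\ge2,\qquad R\ge\theta\ge100\log(sm).
\end{equation}

The proof alternates two reductions. The first makes a system flat. The second fixes most positions of a flat system, so that about $m/R$ symbols remain while only about a $1/m$ fraction of the scores can still be largest. Repeating them produces the product $m\cdot(m/R)\cdot(m/R^2)\cdots$.

The first reduction uses the duality of optimal transport, whose connection with weighted nearest neighbor cells is classical \cite{aha}. It also uses the standard way of making a dense set spread by fixing a few coordinates \cite{glmwz}.

\begin{theorem}
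\label{th:flat}
Let $t>10\theta$ and $m\ge t^{10}$. If there is an $(m,t^4,s)$-system, then there is a flat $(\lceil m/t^9\rceil,t,s)$-system.
\end{theorem}
\begin{proof}
Let $\ell=t^3$ and $q=\lfloor m/\ell\rfloor$. Choose disjoint sets $\Sigma_1,\dots,\Sigma_\ell\subseteq\Sigma$ of size $q$, and call the elements of $\Omega=\Sigma_1\times\dots\times\Sigma_\ell$ \textit{words}. We only use strings $(a_1,\dots,a_t)\in\Omega^t$. Each score is a sum of $t$ functions of one word each.

Put $\epsilon=1/(5t)$ and $\kappa=1+\epsilon$. Call a nonempty $S\subseteq\Omega$ \textit{spread} if there is a set $C$ of at most $10t\theta$ coordinates, the \textit{core}, such that all words of $S$ agree on $C$ and the following holds. A uniform word of $S$ takes any prescribed values on any $u$ coordinates outside $C$ with probability at most $(\kappa/q)^u$, for every $u$.

\head{Claim} Every $S'\subseteq\Omega$ of density at least $1/(st)$ has a spread subset.

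Take a maximal set $C$ of coordinates on which some pattern has probability at least $(\kappa/q)^{|C|}$ in $S'$. The empty set qualifies. Let $S$ consist of the words of $S'$ with this pattern. Maximality gives the required probability bounds. The pattern has probability at most $st\,q^{-|C|}$ in $S'$, so $\kappa^{|C|}\le st$ and $|C|\le10t\ln(st)\le10t\theta$. This proves the claim.

\head{Step 1 (Finding the score)} Let $H$ be the pointwise maximum of the scores. Consider the distributions on quiet strings of $\Omega^t$ under which each word $a_p$ is uniform on $\Omega$. One example is the uniform distribution on strings with no repeated symbol. Let $\mu$ be such a distribution that maximizes the mean of $H$. By linear programming duality there are $\phi_p:\Omega\to\mathbb{R}$ such that
\begin{equation}
\label{eq:dual}
H(a_1,\dots,a_t)\le\sum_{p=1}^t\phi_p(a_p)\quad\text{for all quiet strings},
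\end{equation}
with equality on the support of $\mu$. Some score $A=\sum_pA_p(a_p)$ equals $H$ with $\mu$-probability at least $1/s$. Put $G_p=A_p-\phi_p$.

Call a word \textit{good for $p$} if it minimizes $G_p$ over some spread set containing it. The other words have density less than $1/(st)$, since otherwise they would contain a spread set, and its minimizer would be good. By a union bound, the support of $\mu$ contains a string $a^*$ such that $A(a^*)=H(a^*)$ and each $a_p^*$ is good for $p$. Let $S_p\ni a^*_p$ be the corresponding spread sets. For every $a\in S_1\times\dots\times S_t$,
\begin{equation}
A(a)-\sum_p\phi_p(a_p)=\sum_pG_p(a_p)\ge\sum_pG_p(a_p^*)=0.
\end{equation}
By Eq.~\eqref{eq:dual}, $A$ is a largest score at every quiet string of $S_1\times\dots\times S_t$.

\head{Step 2 (Embedding the smaller problem)} The cores of $S_1,\dots,S_t$ have at most $10t^2\theta<\ell$ coordinates in total. Fix a coordinate $i$ outside all of them. We select a set $I\subseteq\Sigma_i$ of $m'=\lceil m/t^9\rceil$ symbols, one per round. In the round that selects $j$, we also select for every $p$ a word $a_{p,j}\in S_p$ whose $i$th entry is $j$.

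Before a round, let $B$ consist of all core symbols and all symbols of the words selected so far. Then $|B|\le m't^4\le q/(10t)$. Call a word of $S_p$ \textit{fresh} if its entries outside the core avoid $B$. The fraction of fresh words is at least $1-\kappa|B|/q\ge1-\epsilon$. Call $j\in\Sigma_i$ \textit{available for $p$} if the fresh words with $i$th entry $j$ form at least a $1/(2q)$ fraction of $S_p$. If a fraction $\delta$ of $\Sigma_i$ is unavailable for $p$, then
\begin{equation}
1-\epsilon\le\kappa(1-\delta)+\delta/2,
\end{equation}
so $\delta\le4\epsilon<1/t$. Hence some $j$ is available for all $p$, and we select it.

For $p=1,\dots,t$ in turn, choose a fresh $a_{p,j}\in S_p$ with $i$th entry $j$ whose remaining non-core entries avoid all symbols already used in this round. There are at most $t^4$ such symbols. Each of them excludes, among the words with $i$th entry $j$, at most a $(\kappa/q)^2$ fraction of $S_p$. As $t^4(\kappa/q)^2<1/(2q)$, the choice is possible.

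For $z\in I^t$, put $x(z)=(a_{1,z_1},\dots,a_{t,z_t})$. A symbol of $I$ occurs equally often in $x(z)$ and in $z$. A core symbol occurs only in core coordinates, and thus no more often than in the quiet string $a^*$. Every other symbol occurs at most once. So $x(z)$ is quiet exactly when $z$ is, and otherwise $\FIRST(x(z))=\FIRST(z)$. The scores $z\mapsto L(x(z))$ therefore form an $(m',t,s)$-system, and it is flat by Step 1.
\end{proof}

For the second reduction, the idea is that a system with few length scales must place some late symbols on a scale at least comparable to that of many early symbols. We make these late symbols frequent. This does not affect $\FIRST$ on the early symbols, but afterwards only scores that are tied to the chosen late symbols can be largest.

There is one obstacle. The score that we use for the late symbols may heavily penalize the early ones. We eliminate such scores by writing a few ``noise'' symbols into the string, at each level of a binary subdivision of the alphabet. The amount of noise grows only logarithmically with $R$, and so $R$ may be much larger than the length of the string.

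\begin{theorem}
\label{th:descent}
Let $v\ge2\theta$ be an integer and $t=v^{12}$. Suppose that there is a flat $(m,t,s)$-system with $m>t$.
\begin{enumerate}
\item[(a)] We have $s\ge m/t$.
\item[(b)] If $m\ge10^4Rt$, then there is an $(m',v,s')$-system with $m'=\lceil m/(10^3R)\rceil$ and $s'=2t^2s/m$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $A$ be the score that is largest on all quiet strings. Subtract $A$ from every score. Now $A=0$, and every score $D$ is at most $0$ on quiet strings.

Maximizing $D$ over quiet strings is a transportation problem: each position receives one symbol, and each symbol is used at most $\theta$ times. Its linear relaxation is integral. Let $x^D$ be a maximizer, with value $-b\le0$. By duality there are numbers $\beta_p$ and $\lambda_j\ge0$ with $\sum_p\beta_p+\theta\sum_j\lambda_j=-b$ such that the \textit{penalties} $\pi_p(j)=\beta_p+\lambda_j-D_p(j)$ are nonnegative. We fix such numbers for each $D$ and omit $D$ from their notation. We call $\|D\|=\sum_j\lambda_j$ the \textit{scale} of $D$ and $\{j:\lambda_j>0\}$ its \textit{support}. For all $x\in\Sigma^t$,
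\begin{equation}
\label{eq:decomp}
D(x)=-b-\theta\|D\|+\sum_{p=1}^t\big(\lambda_{x_p}-\pi_p(x_p)\big).
\end{equation}
By complementary slackness, $\pi_p(x^D_p)=0$ for all $p$, and every symbol of the support occurs in $x^D$. So the support has at most $t$ symbols.

To prove (a), fix a symbol $j$. Let $x$ contain $j$ either $\theta+1$ or $\theta+2$ times, so that $\FIRST(x)$ differs from the label of $A$, and let it contain every other symbol at most once. Then $A$ is not a largest score at $x$, so $D(x)>0$ for some $D$. By Eq.~\eqref{eq:decomp}, $j$ is in the support of $D$. Hence $st\ge m$.

We turn to (b). Call a symbol \textit{rare} if it lies in at most $2ts/m$ supports. At least $m/2$ symbols are rare. We will use the following form of the Chernoff bound, which is valid for sampling without replacement \cite{hoeffding}. If numbers in $[0,1]$ are summed over a uniform subset of a given size, and $c$ is at least six times the mean of the sum, then the sum reaches $c$ with probability at most $2^{-c}$.

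Fix a set $T$ of $v^{11}$ positions such that, for every $D$, each symbol occurs at most $\theta/4$ times in the restriction of $x^D$ to $T$. A random set works with positive probability, because each count has mean at most $\theta/v\le1$ and $st2^{-\theta/4}<1$. Fix also distinct symbols $\xi_p$ for $p\notin T$. For a nonempty $J\subseteq\Sigma$, define the \textit{gain}
\begin{equation}
\gamma_p(D,J)=\max\Big\{0,\ \max_{j\in J}\big(\lambda_j-\pi_p(j)\big)\Big\}\in\big[0,\|D\|\big].
\end{equation}
We use the following terms.
\begin{itemize}
\item $D$ is \textit{strong on $J$} if $\|D\|>0$ and $\sum_{p\in T}\gamma_p(D,J)\ge v^{10}\|D\|$.
\item A pair $(p,j)\in T\times\Sigma$ \textit{hurts} $D$ if $\pi_p(j)>v\|D\|$.
\item A \textit{noise} $\eta$ is a set of at most $v^6$ pairs from $T\times\Sigma$, with distinct positions and distinct symbols. The set of positions of $T$ that it does not use is $T_\eta$. A string $x$ \textit{follows} $\eta$ if $x_p=j$ for all $(p,j)\in\eta$ and $x_p=\xi_p$ for all $p\notin T$.
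\item $D$ \textit{survives} $\eta$ if $b+\sum_{p\notin T}\pi_p(\xi_p)\le v\|D\|$ and no pair of $\eta$ hurts $D$.
\item A set $V\subseteq T$ of $v$ positions is \textit{typical for $J$} if $\sum_{p\in V}\gamma_p(D,J)\le\theta\|D\|/2$ for all $D$ that are not strong on $J$.
\end{itemize}

For any noise $\eta$, a uniform $v$-subset $V$ of $T_\eta$ is typical for $J$ with probability at least $3/4$. Indeed, scores of scale $0$ impose no condition. For the other scores that are not strong on $J$, the mean of $\sum_{p\in V}\gamma_p(D,J)/\|D\|$ is at most $2$, since $|T_\eta|\ge v^{11}/2$. Finally, $s2^{-\theta/2}\le1/4$.

\head{Claim 1} Let $x$ follow $\eta$, let $V\subseteq T_\eta$ be typical for $J$, and let $V'\subseteq V$ satisfy $x_p\in J$ for all $p\in V'$. Let $D$ be a score such that each symbol of its support occurs in $x$ at most $\theta/2$ times outside $V'$. If $D(x)>0$, then $D$ is strong on $J$, it survives $\eta$, and $D(x)\le v\|D\|$.

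By Eq.~\eqref{eq:decomp},
\begin{equation}
0<D(x)\le-b-\sum_{p\notin V'}\pi_p(x_p)-\frac\theta2\|D\|+\sum_{p\in V}\gamma_p(D,J).
\end{equation}
So the last sum exceeds $\theta\|D\|/2$, and $D$ is strong on $J$ because $V$ is typical. The last sum is also at most $v\|D\|$, which gives the other two assertions.

\head{Claim 2} For every nonempty $J$ and every noise $\eta$, some score is strong on $J$ and survives $\eta$. The largest scale $\omega(J,\eta)$ of such a score satisfies
\begin{equation}
\label{eq:range}
2^{-R}/t\le\omega(J,\eta)\le2^R.
\end{equation}

Take $j\in J$ and a set $V\subseteq T_\eta$ that is typical for $J$. We build a string $x$ that follows $\eta$. Write $j$ on a subset $V'\subseteq V$, so that it occurs $\theta+1$ or $\theta+2$ times in total, and write distinct symbols other than $j$ on the rest of $T_\eta$. Outside $V'$, each symbol occurs at most $3$ times. For one of the two counts, $\FIRST(x)$ differs from the label of $A$. Then some score is positive at $x$, and Claim 1 applies to it.

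Next, let $D$ be strong on $J$. Obtain $x'$ from $x^D$ by writing a symbol that attains the gain at every $p\in T$ with $\gamma_p(D,J)>0$. By Eq.~\eqref{eq:decomp},
\begin{equation}
0<\|D\|\le(v^{10}-\theta)\|D\|\le D(x')-D(x^D)\le t\|D\|.
\end{equation}
Condition 2 of Definition \ref{def:system} now gives Eq.~\eqref{eq:range}.

Note that $\omega(J,\eta)$ cannot increase when $J$ shrinks or $\eta$ grows. Put $M=\lfloor m/(208R)\rfloor$, so that $M\ge4t$ and $M/4\ge m/(10^3R)$. A \textit{witness} is a tuple $(D,I,J,\eta)$, with $\eta$ a noise, such that
\begin{enumerate}
\item[(W1)] $I$ and $J$ are sets of rare symbols, $|I|=M$, and all of $I$ precedes all of $J$;
\item[(W2)] $D$ is strong on $J$ and survives $\eta$;
\item[(W3)] each symbol of $I$ is in at most $v^9$ pairs that hurt $D$;
\item[(W4)] $\omega(I,\eta)\le2\|D\|$.
\end{enumerate}

\head{Claim 3} A witness exists.

Suppose not. Choose $h$ with $4R\le2^h<8R$. Then $h\le\log m\le v$. Put $M_0=M$ and $M_d=2M_{d-1}+\lceil4M_{d-1}/v\rceil$. We have
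\begin{equation}
M_h\le2^h(1+2.5/v)^hM\le104RM\le m/2.
\end{equation}
We prove the following statement by induction on $d=0,\dots,h$.

\textit{Let $J$ be a set of $M_d$ rare symbols and let $\eta$ be a noise with at most $(h-d)v^5$ pairs. Let $F\subseteq T\times\Sigma$ be a set of forbidden pairs such that each symbol of $J$ is in at most $(h-d)v^8$ of them. Then there are a set $I\subseteq J$ of size $M$ and a noise $\eta'\supseteq\eta$ such that $\eta'\setminus\eta$ avoids $F$ and}
\begin{equation}
\label{eq:drop}
\omega(I,\eta')\le2^{1-2^d}\omega(J,\eta).
\end{equation}

For $d=0$, take $I=J$ and $\eta'=\eta$. Let $d\ge1$. Call a score \textit{fragile} if it is hurt by at least $v^7|J|$ pairs of $(T\times J)\setminus F$. We add pairs from this set to $\eta$, one at a time, until every fragile score is hurt. At any moment, at most $v^6(|J|+|T|)\le v^7|J|/2$ pairs of $T\times J$ share a position or a symbol with the current noise. Since $|T\times J|=v^{11}|J|$, some eligible pair hurts at least a $1/(2v^4)$ fraction of the fragile scores that are still unhurt. We add such a pair. As $se^{-v/2}<1$, at most $v^5$ additions suffice. Let $\eta_1$ be the resulting noise. No fragile score survives it.

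Let $J^+$ consist of the last $M_{d-1}$ symbols of $J$, and let $D$ attain $\omega(J^+,\eta_1)$. Since $D$ is not fragile, at most $M_d/v\le4M_{d-1}/v$ symbols of $J$ are in more than $v^8$ pairs that lie outside $F$ and hurt $D$. Choose a set $J^-\subseteq J\setminus J^+$ of size $M_{d-1}$ that avoids these symbols. Let $F'$ consist of $F$ and all pairs that hurt $D$. Each symbol of $J^-$ is in at most $(h-d+1)v^8\le v^9$ pairs of $F'$.

Apply the induction hypothesis to $(J^-,\eta_1,F')$, and call the outcome $(I^-,\eta^-)$. The score $D$ survives $\eta^-$, because $\eta^-\setminus\eta_1$ avoids $F'$. Hence $(D,I^-,J^+,\eta^-)$ satisfies (W1)--(W3). It is not a witness, so
\begin{equation}
2\,\omega(J^+,\eta_1)=2\|D\|<\omega(I^-,\eta^-)\le2^{1-2^{d-1}}\omega(J,\eta).
\end{equation}
Now apply the induction hypothesis to $(J^+,\eta_1,F)$. Its outcome $(I,\eta')$ satisfies
\begin{equation}
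\omega(I,\eta')\le2^{1-2^{d-1}}\omega(J^+,\eta_1)\le2^{1-2^d}\omega(J,\eta),
\end{equation}
and $\eta'\setminus\eta$ avoids $F$. This completes the induction.

Take $d=h$, any set $J$ of $M_h$ rare symbols, and $\eta=F=\emptyset$. Eqs.~\eqref{eq:range} and \eqref{eq:drop} give $2^{-R}/t\le2^{1-3R}$. This is impossible, since $t<m\le2^R$. Claim 3 follows.

\head{The smaller system} Let $(D,I,J,\eta)$ be a witness and let $V$ be a uniform $v$-subset of $T_\eta$. Call $j\in I$ \textit{lost} if some pair $(p,j)$ with $p\in V$ hurts $D$. By (W3), this has probability at most $v\cdot v^9/|T_\eta|\le2/v$. So more than half of $I$ is lost with probability at most $4/v<1/4$. Fix a set $V$ that is typical for $I$ and loses at most half of $I$.

We fix all positions outside $V$. First, the string follows $\eta$. Next, let $U$ be the set of $p\in T_\eta\setminus V$ with $\gamma_p(D,J)>0$, and at each $p\in U$ write a symbol of $J$ that attains the gain. At the remaining positions write $x^D_p$. Outside $U\cup V$, each symbol occurs at most $\theta/4+2\le\theta/2$ times.

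Let $I'$ consist of the symbols of $I$ that are not lost and do not occur at a fixed position. Then $|I'|\ge M/2-t\ge m/(10^3R)$, and we discard symbols until $|I'|=m'$. For $z\in(I')^V$, let $x(z)$ be the completed string. Every symbol that occurs more than $\theta$ times in $x(z)$ belongs to $I'$ or to $J$. By (W1), $\FIRST(x(z))=\FIRST(z)$ whenever $z$ is not quiet. So the restricted scores form a system over $I'$ with $v$ positions.

It remains to count the scores that can be largest. The score $D$ survives $\eta$, and no pair in $V\times I'$ hurts it. The positions outside $U$ account for at most $(v^6+v)\|D\|$ of its gain on $T$. By Eq.~\eqref{eq:decomp}, for every $z$,
\begin{equation}
D(x(z))\ge\big[(v^{10}-v^6-v)-\theta-v-(v^6+v)v\big]\,\|D\|>2v\|D\|.
\end{equation}
Let $D'$ be a score whose support contains none of the symbols written on $U$. If $D'(x(z))>0$, then Claim 1, applied to the set $I$ with $V'=V$, and (W4) give
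\begin{equation}
D'(x(z))\le v\|D'\|\le v\,\omega(I,\eta)\le2v\|D\|.
\end{equation}
Thus $D'$ is never largest, and we delete it. The symbols on $U$ are rare and there are at most $t$ of them, so at most $2t^2s/m$ scores remain.
\end{proof}

We now alternate the two reductions.

\begin{theorem}
\label{th:iterate}
Let $k\ge1$ and $m\ge2$ be integers, $\theta=200k\lceil\log m\rceil$, $N=(2\theta)^{48^k}$, and $R\ge\theta$. Every $(m,N,s)$-system satisfies
\begin{equation}
\label{eq:product}
s\ge\prod_{i=0}^{k-1}\max\Big\{1,\ \frac{m}{R^iN^{3(i+1)}}\Big\}.
\end{equation}
\end{theorem}
\begin{proof}
We may assume $s\le m^k$. Then Eq.~\eqref{eq:standing} holds, and it continues to hold as $m$ and $s$ decrease. Put $N_i=(2\theta)^{48^{k-i}}$, $m_0=m$, and $s_0=s$. Suppose that $i<k$ and that we have an $(m_i,N_i,s_i)$-system with $m_i\ge N^3$. Let $v=N_{i+1}$ and $t=v^{12}$, so that $t^4=N_i$ and $t^{12}\le N^3$.

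Theorem \ref{th:flat} gives a flat $(\lceil m_i/t^9\rceil,t,s_i)$-system. By Theorem \ref{th:descent}(a), $s_i\ge m_i/N^3$. If moreover $m_i\ge RN^3$, then Theorem \ref{th:descent}(b) gives an $(m_{i+1},N_{i+1},s_{i+1})$-system with
\begin{equation}
m_{i+1}\ge\frac{m_i}{RN^3},\qquad s_i\ge\frac{m_i}{N^3}\,s_{i+1}.
\end{equation}
The factors of Eq.~\eqref{eq:product} that exceed $1$ are the first $k'$ ones, for some $k'\le k$, and we may assume $k'\ge1$. By induction $m_i\ge m/(RN^3)^i$, so we can apply part (b) for $i=0,\dots,k'-2$ and part (a) for $i=k'-1$. We obtain $s\ge\prod_{i<k'}m_i/N^3$, which proves the bound.
\end{proof}

\section{Lower Bounds for the NN Representations of LDLs}
\label{sec:lower}

The function $\FIRST$ is a decision list with two gates per symbol. We write it in binary in two ways. One gives the ODD-MAX-BIT of majorities. The other reuses a small set of inputs by means of the polynomial designs of Nisan and Wigderson \cite{nw}, in the spirit of the hardness condensation of Razborov \cite{razborov}.

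\begin{theorem}
\label{th:lower}
Let $k\ge1$ and $m\ge2$ be integers and $N=(400k\lceil\log m\rceil)^{48^k}$. There is an explicit LDL $f$ of depth $2m$, with weights in $\{0,1\}$ and at most $N^4$ inputs, such that for every integer $r\ge1$,
\begin{equation}
\label{eq:lower}
NN_r(f)\ge N^{-8k^2}\prod_{i=0}^{k-1}\max\Big\{1,\frac m{r^i}\Big\}.
\end{equation}
The same bound holds for $f=\OMB_{m'}\circ\MAJ_n$ whenever $m'\ge2m$ and $n\ge2N$.
\end{theorem}
\begin{proof}
Let $\theta=200k\lceil\log m\rceil$ and $\Sigma=\{1,\dots,m\}$. For $x\in\Sigma^N$, let $y_j(x)$ be the number of occurrences of $j$. In both cases we encode $x$ by a binary vector $X(x)$, so that gate $2j-1$ fires exactly when $y_j(x)\ge\theta+2$ and gate $2j$ fires exactly when $y_j(x)\ge\theta+1$. Odd gates output $1$, while even gates and the default output $0$. Then $f(X(x))=\FIRST(x)$ for all $x$ that are not quiet.

\head{Case 1 (Few inputs)} Let $d=\lceil\log m\rceil$ and let $Q$ be the least prime above $Nd$. Let $P_j$ be the polynomial over $\mathbb{F}_Q$ of degree less than $d$ whose coefficients are the binary digits of $j-1$. Let $c_j\in\{0,1\}^{Q^2}$ be the indicator vector of its graph. Then $c_j^Tc_j=Q$, and $c_j^Tc_{j'}<d$ for $j\ne j'$. Put $X(x)=(c_{x_1},\dots,c_{x_N})$ and $w_j=(c_j,\dots,c_j)$. There are $NQ^2\le4N^3d^2\le N^4$ inputs, and
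\begin{equation}
Q\,y_j(x)\le w_j^TX(x)<Q\,(y_j(x)+1).
\end{equation}
Gates $2j-1$ and $2j$ are $\mathds{1}\{w_j^TX\ge Q(\theta+2)\}$ and $\mathds{1}\{w_j^TX\ge Q(\theta+1)\}$.

\head{Case 2 (Majorities)} Give each of the gates $2j-1$ and $2j$ its own copy of the $N$ bits $\mathds{1}\{x_p=j\}$. Since $n\ge2N$, their other inputs can be fixed to constants that produce the required thresholds. The inputs of the gates after the first $2m$ are fixed to $0$.

In both cases each coordinate of $X(x)$ depends on at most one position of $x$, and two encodings differ in at most $N^4$ coordinates. Take an NN representation of $f$ with $s$ anchors and resolution at most $r$. An anchor $a$ defines the score $2a^TX(x)-\|a\|_2^2$, and the largest scores belong to the nearest anchors. If $D$ is the difference of the scores of $a$ and $a'$, then
\begin{equation}
D(x)-D(x')=2(a-a')^T\big(X(x)-X(x')\big).
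\end{equation}
This is twice a signed sum of at most $2N^4$ fractions with numerators and denominators below $2^r$. So we have an $(m,N,s)$-system with $R=2N^4r$. Since $R^iN^{3(i+1)}\le r^iN^{8k}$ for $i<k$, Theorem \ref{th:iterate} gives Eq.~\eqref{eq:lower}.
\end{proof}

For fixed $k$, the number $N$ is polylogarithmic in $m$. Taking $k=\lceil1/\alpha\rceil$ and comparing with Corollary \ref{cor:upper}, we obtain the trade-off, and in particular Eq.~\eqref{eq:main}.

\begin{corollary}
\label{cor:sharp}
For every fixed $0<\alpha\le1$ there is a constant $c$ such that
\begin{equation}
NN_{m^\alpha}(\OMB_m\circ\MAJ_n)=m^{E(\alpha)+o(1)}\qquad\text{for }(\log m)^c\le n\le m.
\end{equation}
The same equality holds for an explicit LDL of depth at most $m$ with $0/1$ weights and at most $(\log m)^c$ inputs.
\end{corollary}

The list $\OMB_m\circ\MAJ_m$ satisfies the regularity conditions of \cite{circuits}. By the case $k=2$ of Theorem \ref{th:lower}, any representation of it with $O(m)$ anchors has resolution at least $m/(\log m)^{O(1)}$. So the resolution of the $(m+1)$-anchor construction in \cite{circuits} is optimal up to polylogarithmic factors.

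\begin{corollary}
\label{cor:exp}
For every integer $C\ge1$ there are $\delta>0$ and, for infinitely many $n$, an explicit $n$-input LDL $f$ with $0/1$ weights such that every NN representation of $f$ with at most $NN(f)^C$ anchors has resolution at least $2^{n^\delta}$.
\end{corollary}
\begin{proof}
Take $k=2C$ and the first list of Theorem \ref{th:lower}. We have $NN(f)\le4m+2$ by Corollary \ref{cor:upper}, while resolution $m^{1/k}$ requires $m^{C+1/2-o(1)}$ anchors. Since $n\le(\log m)^{O(1)}$, we have $m^{1/k}\ge2^{n^\delta}$ for some $\delta>0$ and all large $m$.
\end{proof}

Every gate of this list has unit weights, and taking all $2^n$ inputs as anchors gives resolution $1$. The need for $2^{n^\delta}$ bits comes entirely from keeping the number of anchors within a polynomial of the minimum.

Finally, a min-plus threshold function has the form $\mathds{1}\{\min_iL_i(X)\le\min_jL'_j(X)\}$ with integer affine forms. Following \cite{dpr}, let $\mathsf{mpPTF}(\mathrm{poly})$ be the class of such functions with polynomial size and weight, and let $\widehat{\mathsf{LDL}}$ be the class of LDLs with polynomial depth and weight. It is shown there that $\mathsf{mpPTF}(\mathrm{poly})\subseteq\widehat{\mathsf{LDL}}$.

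\begin{corollary}
\label{cor:minplus}
In resolution $2^{\sqrt{\log m}}$, the function $\OMB_m\circ\MAJ_m$ requires $m^{\Omega(\log\log m)}$ anchors. The inclusion $\mathsf{mpPTF}(\mathrm{poly})\subseteq\widehat{\mathsf{LDL}}$ is strict, but every function in $\widehat{\mathsf{LDL}}$ is a min-plus threshold function of quasi-polynomial size and weight.
\end{corollary}
\begin{proof}
Apply Theorem \ref{th:lower} with $\lfloor m/2\rfloor$ symbols and $k=\lfloor\frac12\log_{48}\log m\rfloor$. Both $N^{8k^2}$ and $r^k$ are $m^{o(1)}$, so the size is at least $m^{(1-o(1))k}$. Given a min-plus representation of polynomial size and weight, label the forms $1-2L_i$ by $1$ and the forms $-2L'_j$ by $0$. Step 2 in the proof of Theorem \ref{th:upper} turns them into polynomially many anchors of resolution $O(\log m)$. Hence $\OMB_m\circ\MAJ_m\notin\mathsf{mpPTF}(\mathrm{poly})$. The last assertion is Step 1 of the same proof with $\rho=2$.
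\end{proof}

\section{Conclusion and Future Directions}
\label{sec:conclusion}

For linear decision lists, lowering the resolution from about $m$ to $m^\alpha$ raises the worst-case size from about $m$ to $m^{E(\alpha)+o(1)}$, and searching the list block by block is optimal. The resolution that small NN representations need is therefore governed by the number of anchors, and it is not bounded by any polynomial in the number of inputs.

Our exponent is sharp for constant $\alpha$ only. For polynomial weights and resolution $(\log m)^c$ with $c>2$, the worst-case size lies between $m^{\Omega(\log\log m)}$ and $m^{O(\log m)}$. Narrowing this gap would require reductions that give up fewer positions. We made no attempt to optimize $\delta$ in Corollary \ref{cor:exp}, and we do not know whether resolution $2^{\Omega(n)}$ can be forced there. It is also open whether every NN representation, and not only those of LDLs, can be brought to polynomial resolution at a quasi-polynomial cost in size.

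\end{document}
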